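# How little stratification has to hurt, & why

Claude

*Autonomous unpublished manuscript*

**Abstract.** If $N$ units are divided into $m$ equally large strata, the variance of proportional stratified sampling can exceed that of simple random sampling by a relative amount of order $m/N$. We show that this loss comes from selecting the sample in advance. For a fixed sampling fraction and at least two observations per stratum, there is an exactly unbiased sequential strategy whose variance is within a factor $1+O(\sqrt m/N)$ of the better of the two variances, for every real-valued population. This order is optimal. More generally, the relative losses $\alpha$ and $\beta$ with respect to the two designs can be traded along the hyperbola $\alpha\beta\asymp m/N^2$, whereas samples selected in advance have $\alpha+\beta\gtrsim m/N$, whatever the estimator. With one observation per stratum, sequential sampling gains nothing.

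**Keywords:** adaptive sampling, proportional allocation, regret, stratified sampling

**AMS subject classification:** Primary 62D05; secondary 62L05, 62C20

## 1. Prologue

*'An academic curiosity'* is what Cochran (1963) called the possibility that a stratified sample is less precise than a simple random one. The phenomenon goes back to Armitage (1947) and Evans (1951). Klaassen and Lenstra (2008) traced it to a partial loss of the bonus for not replacing, and bounded its size for dichotomous populations. With $m$ equally large strata and proportional allocation, the variance may be multiplied by $(N-1)/(N-m)$. For small strata this factor does not fade as the population grows. If the strata are triples, it tends to $3/2$.

The same effect occurs in blocked experiments (Pashley and Miratrix, 2022). There it is part of a general principle: what a design gains on some populations, it loses on others. Kallus (2018) proves a no-free-lunch theorem to this effect, and Harshaw, Sävje, Spielman and Zhang (2024) study the resulting trade-off between balance and robustness. These results concern designs that do not look at the outcomes.

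We ask how much stratification must hurt if the statistician may use any design and any estimator. The answer is that one strategy can be almost as good as the better of simple and stratified sampling, on all populations at once. For triples with two observations each, the factor $3/2$ becomes $1+O(m^{-1/2})$, with no bias and no additional observation.

The reason is as follows. Letting the sample sizes in the strata fluctuate by the right amount reproduces the variance of simple random sampling. Whether fluctuation pays is decided by a sum over the strata, and this sum can be estimated while the strata are visited one by one. The difficulty is that nothing is assumed about the population, so that the next stratum may outweigh all previous ones together. We therefore take a closer look at a stratum whenever it shows a surprisingly large value. The precision gained in this way pays for the errors made in learning. If the strata are visited in random order, surprises are rare in every population.

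## 2. Lower and Upper Bounds

Consider $N$ units with unknown values $y=(y_1,\dots,y_N)\in\mathbb R^N$, divided into $m\ge2$ known strata of sizes $N_j\ge2$. Put $K=\min_jN_j$, and call the strata *equal* if all $N_j=K=N/m$. Let $\mu$ and $\mu_j$ be the means of the population and of stratum $j$. Let $S^2$ and $S_j^2$ be their variances, with divisors $N-1$ and $N_j-1$. We want to estimate $\mu$.

Fix a sampling fraction $f\in(0,1)$ for which all $n_j=fN_j$ are integers, and put $n=fN$. Without replacement, the sample mean has variance
$$
V_{\rm sim}=\frac{1-f}{n}S^2,\qquad V_{\rm str}=\frac{1-f}{n}\sum_{j=1}^m\frac{N_j}{N}S_j^2
$$
under simple and under proportional stratified sampling, respectively. The identity
$$
(N-1)S^2=\sum_j(N_j-1)S_j^2+\sum_jN_j(\mu_j-\mu)^2 \tag{1}
$$
gives
$$
V_{\rm str}\le\frac{N-1}{N}\,\frac{K}{K-1}\,V_{\rm sim}. \tag{2}
$$
For equal strata the factor in (2) is $(N-1)/(N-m)$, and it is attained if all $\mu_j$ agree; cf. Theorem 4 of Klaassen and Lenstra (2008).

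A *strategy* inspects distinct units one at a time, stops, and reports an estimate $\hat\mu$. Each decision may depend on auxiliary randomization and on the labels and values seen so far. The strategy is *conventional* if the set of inspected units does not depend on $y$. It is *unbiased* if $E\hat\mu=\mu$ for every $y$. It has *size $n$* if, for every $y$, the expected number of inspected units is at most $n$. For $\alpha,\beta\in[0,\infty)$ we say that it *achieves* $(\alpha,\beta)$ if
$$
E(\hat\mu-\mu)^2\le\min\{(1+\alpha)V_{\rm sim},\ (1+\beta)V_{\rm str}\}\qquad\text{for all }y\in\mathbb R^N.
$$
For equal strata, ordinary stratified sampling achieves $\beta=0$ with $1+\alpha=(N-1)/(N-m)$. In two situations nothing essentially better is possible, even with biased or nonlinear estimators.

**Theorem 1.** *Let the strata be equal, and let a strategy of size $n$ achieve $(\alpha,\beta)$.*

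*(a) If the strategy is conventional, then*
$$
\alpha+\beta\ge\frac{m-1}{2(N-1)},
$$
*and $\beta=0$ implies $1+\alpha\ge(N-1)/(N-m)$.*

*(b) If $n=m$, then $1+\alpha\ge(N-1)/(N-m)$, whatever $\beta$ and whether or not the strategy is conventional.*

Theorem 1 of Kallus (2018) is in the spirit of (a), for the difference of means in an experiment. The next theorem is our main result. It shows that the barrier disappears as soon as sampling may be sequential and two observations per stratum can be afforded.

**Theorem 2.** *Let $\delta\le f\le1-\delta$ and $n_j\ge2$ for all $j$; the strata need not be equal. There is a constant $C$, depending only on $\delta>0$, such that an unbiased strategy of size $n$ achieves $(\alpha,\beta)$ whenever*
$$
\alpha\beta\ge\frac{C}{mK^2}\qquad\text{and}\qquad\min(\alpha,\beta)\ge\frac{C\log m}{mK}.
$$

For equal strata the two right-hand sides are $Cm/N^2$ and $C(\log m)/N$. Thus both losses can be of order $\sqrt m/N$. Alternatively, $\beta$ can be any fixed small multiple of $m/N$, while the harm $\alpha$ is only of order $(\log m)/N$.

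That sequential designs may beat conventional ones under a given prior was observed by Basu (1969) and Zacks (1969). Adaptive allocation has since been analysed through regret, for independent draws by Carpentier, Munos and Antos (2015), and for experiments on finite populations by Dai, Gradu and Harshaw (2023). These analyses compete with Neyman allocation and need tail or moment conditions. Theorem 2 bounds a ratio of exact variances over all of $\mathbb R^N$. Two ingredients of its proof are borrowed. Following up large values and averaging conditionally comes from adaptive cluster sampling (Thompson, 1990, 1991). Following a randomly perturbed leader is due to Hannan (1957).

The product condition in Theorem 2 is the right one.

**Theorem 3.** *Let the strata be equal.*

*(a) If a strategy of size $n+d$, with $d\ge0$, achieves $(\alpha,\beta)$, then*
$$
\max(\alpha,\beta)+\frac{d}{n(1-f)}\ge\frac{\sqrt{m-1}}{6(N-1)}.
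$$

*(b) If $m\ge16$ and an unbiased strategy of size $n$ achieves $(\alpha,\beta)$ with $\alpha,\beta\le1/(16K)$, then*
$$
\alpha\beta\ge\frac{1}{192^2}\,\frac{m}{N^2}.
$$

For equal strata as in Theorem 2, $m\ge16$ and $\alpha,\beta\le1/(16K\log m)$, the region achievable without bias is therefore $\{\alpha\beta\gtrsim m/N^2\}$, up to the constant. Product laws for regrets are known in online learning; see Even-Dar, Kearns, Mansour and Wortman (2008) and Lattimore (2015). The proof of (b) starts from the bound of Godambe and Joshi (1965), in a sequential form like that of Wolfowitz (1947).

Klaassen and Lenstra (2008) note that $m$ additional observations, one in each stratum, make up for the harm of stratifying. Far fewer are needed.

**Corollary.** *Let the strata be equal, $n_j\ge2$ and $\delta\le f\le1-\delta$. The following hold with constants depending only on $\delta$, whether or not unbiasedness is required.*

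*(a) The infimum of the $\varepsilon$ for which a strategy of size $n$ achieves $(\varepsilon,\varepsilon)$ is of exact order $\sqrt m/N$.*

*(b) The infimum of the $d$ for which a strategy of size $n+d$ achieves $(0,0)$ is of exact order $\sqrt m$.*

So far only the expected sample size has been bounded. For small strata, where stratification can hurt most, the sample size itself can be bounded.

**Theorem 4.** *Let $2\le n_j<N_j\le\bar K$ for all $j$. There is an unbiased strategy that never inspects more than $n$ units and satisfies*
$$
\operatorname{var}\hat\mu\le\Bigl(1+\frac{C}{\sqrt m}\Bigr)\min(V_{\rm sim},V_{\rm str})\qquad\text{for all }y\in\mathbb R^N,
$$
*where $C$ depends only on $\bar K$.*

Hence proportional stratified sampling of at least two units from each of many equal strata of fixed size $K$ is asymptotically inadmissible. In the limit the strategy of Theorem 4 is nowhere worse, and where the strata have equal means it reduces the variance by at least the fraction $1/K$.

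Our constants in the upper bounds are large, and we have not determined their best dependence on $f$. Nor do we know whether the logarithm in Theorem 2 is needed.

## 3. Justifications

We write $a_\pm=\max(\pm a,0)$, and use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. The course of a strategy depends on $y$ only through the values seen. Under any prior, the posterior is therefore the prior conditioned on those values.

### Proof of Theorem 1

Let $\tau>-1$, and let $\Sigma$ be block diagonal with a block $I+(\tau/K)\mathbf 1\mathbf 1^\top$ for each stratum. Take $y$ normal with mean $0$ and covariance $\Sigma+B\mathbf 1\mathbf 1^\top$, where $B>0$. The joint law of $V_{\rm sim}$ and $V_{\rm str}$ does not depend on $B$. With $q=(m-1)/(N-1)$,
$$
EV_{\rm str}=\frac{1/f-1}{N},\qquad EV_{\rm sim}=\frac{1/f-1}{N}(1+\tau q). \tag{3}
$$

Suppose the inspected set $s$ contains a fraction $x_j$ of stratum $j$, and put
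$$
J=\mathbf 1^\top\Sigma_s^{-1}\mathbf 1=K\sum_j\frac{x_j}{1+\tau x_j},
$$
where $\Sigma_s$ is the submatrix belonging to $s$. Every $y_i$ has covariance $\kappa=1+\tau+BN$ with $N\mu$. So the posterior variance of $N\mu$ is
$$
N\kappa-\frac{\kappa^2J}{1+BJ}=\kappa\,\frac{N-(1+\tau)J}{1+BJ}.
$$
This is convex and decreasing in $J$. If $EJ\le N\psi$ for all $B$, Jensen's inequality and $B\to\infty$ give
$$
\frac1N\Bigl(\frac1\psi-1-\tau\Bigr)\le E\min\{(1+\alpha)V_{\rm sim},(1+\beta)V_{\rm str}\}. \tag{4}
$$

(a) Let $x$ be the inspected fraction of a randomly chosen stratum. Its law does not depend on the prior, $Ex\le f$, and we may take $\psi=E[x/(1+\tau x)]$. For $\tau>0$,
$$
\frac1\psi-\tau=\frac{E[\tau/(1+\tau x)]}{E[\tau x/(1+\tau x)]}\ge E\frac{\tau}{1+\tau x}.
$$
Letting $\tau\to\infty$ in (4) yields $E(1/x)\le1/f+\beta(1-f)/f$. Hence
$$
E(x-f)^2\le E\frac{(x-f)^2}{x}=Ex-2f+f^2E\frac1x\le\beta f(1-f).
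$$

Now take $\tau=-r$ with $0<r<1$, and put $\psi_0=f/(1-rf)$. The identity
$$
\frac{x}{1-rx}=\psi_0+\frac{1}{(1-rf)^2}\Bigl(x-f+\frac{r(x-f)^2}{1-rx}\Bigr)
$$
and the inequality $1/\psi\ge1/\psi_0-(\psi-\psi_0)/\psi_0^2$ give
$$
\frac1\psi-1+r\ge\Bigl(\frac1f-1\Bigr)\Bigl(1-\frac{r\beta}{1-r}\Bigr).
$$
By (3) and (4), $1-r\beta/(1-r)\le(1+\alpha)(1-rq)$. Take $r=\frac12$ for the first claim, and let $r\to1$ for the second.

(b) Suppose that for some $y$ a stratum is left uninspected with positive probability. Add a constant $M$ to all values in that stratum. This changes neither $V_{\rm str}$ nor the behaviour of the strategy on that event, so the mean squared error tends to infinity with $M$. This is impossible, as $\beta<\infty$.

Every stratum is thus inspected almost surely. Since the size is $m$, all $x_j=f$. Now (4) with $\tau=-r$ and $\psi=\psi_0$ gives $1\le(1+\alpha)(1-rq)$. Let $r\to1$. ∎

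### Proof of Theorem 2

We first construct a rule for a small urn. Then we place such an urn in every stratum and let the strata learn from each other.

**The small urn.** Fix integers $2\le g<G$, and put $h=G-g$ and $\gamma=gh/G$. The urn holds $G$ items with real values $x_1,\dots,x_G$. In Lemmas 1–3, constants depend only on $G$. Let $x_{(1)},x_{(2)},\dots$ be the values in uniformly random order, and put
$$
w=x_{(1)}x_{(2)}.
$$
The sum of the first $g$ values has mean $(g/G)\sum_ix_i$ and variance
$$
V(x)=\frac{\gamma}{G-1}\sum_i(x_i-\bar x)^2 .
$$

The *initial sample* consists of the first $\nu$ items, where $\nu$ is independent of the order. In *mode 0*, $\nu=g$. In *mode 1*,
$$
\nu=g-1,\ g,\ G\quad\text{with probabilities}\quad\frac{gh}{G(h+1)},\ \ \frac hG,\ \ \frac{g}{G(h+1)},
$$
so that $E\nu=g$ and $\operatorname{var}\nu=\gamma$. Let $Z$ be the sum over the initial sample. Since $EZ^2=E\nu\,Ex_{(1)}^2+E[\nu(\nu-1)]\,Ew$, in mode $k$ we have
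$$
EZ=\frac gG\sum_ix_i,\qquad\operatorname{var}Z=V(x)+k\gamma\,Ew. \tag{5}
$$

For a set $O$ of items, let $Z_O=Z$ if the initial sample misses $O$, and let $Z_O=E(Z\mid O\text{ is hit})$ otherwise. Then $EZ_O=EZ$ and
$$
\operatorname{var}Z-\operatorname{var}Z_O=P(O\text{ is hit})\operatorname{var}(Z\mid O\text{ is hit}). \tag{6}
$$
Let $\bar x_O$ be the mean over $O$. Writing the sum of squares as a sum over pairs shows that
$$
\frac{1}{G-1}\sum_{i\in O}(x_i-\bar x_O)^2\ge\mathcal D(x,O):=\tfrac12E\bigl[(x_{(1)}-x_{(2)})^2;\ \text{both items in }O\bigr]. \tag{7}
$$

The first lemma says that a fluctuating sample size does no harm if all nonzero values are followed up. It is false for $g=1$.

**Lemma 1.** *In mode 1, if $x$ vanishes outside a nonempty set $O$, then $\operatorname{var}Z_O\le V(x)-\gamma\mathcal D(x,O)$.*

*Proof.* Let $r=|O|$ and $T=\sum_ix_i$. With falling factorials $(a)_r$, the probability of missing $O$ is
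$$
q_r=\frac hG\,\frac{(h)_r}{(G)_r}+\frac{gh}{G(h+1)}\,\frac{(h+1)_r}{(G)_r}=\frac hG\,\frac{(h)_{r-1}}{(G)_{r-1}}.
$$
We have $\operatorname{var}Z_O=(gT/G)^2q_r/(1-q_r)$, while
$$
V(x)-\frac{\gamma}{G-1}\sum_{i\in O}(x_i-\bar x_O)^2=\frac{\gamma T^2(G-r)}{rG(G-1)}.
$$
By (7) it suffices to show $q_r/(1-q_r)\le h(G-r)/(gr(G-1))$. This is equivalent to
$$
q_rG\,\bigl(h+r(g-1)\bigr)\le h(G-r).
$$

For $r>h+1$, which includes $r=G$, we have $q_r=0$. For $r\le h+1$, let $a_r$ be the ratio of the left side to the right side. Then $a_1=1$. For $r\le h$, put $t=G-r\ge2$ and $e=g-1\ge1$. As $h+re\ge G-1\ge t$,
$$
\frac{a_{r+1}}{a_r}=\frac{t-e}{t+1}\cdot\frac{h+re+e}{h+re}\cdot\frac{t}{t-1}\le\frac{t^2-e^2}{t^2-1}\le1 .\qquad∎
$$

The *rule with level $\ell\ge0$* draws an independent $U$, uniform on $(0,1)$, and reports $Z_O$ for
$$
O=\{i:x_i^2>U\ell\}.
$$
The initial sample reveals whether $O$ is hit. If it is, the rule inspects the whole urn and can then compute $Z_O$. The report has mean $EZ$ for every value of $U$. The expected number of items of $O$ in the initial sample is $g\,E\min(1,x_{(1)}^2/\ell)$, so the expected number of inspected items is at most
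$$
g+G^2\,E\min(1,x_{(1)}^2/\ell). \tag{8}
$$
Write the variance of the report in mode $k$ as $V(x)+\gamma e_k$. For $s,L\ge0$ put $\chi_L(s)=s^2/(s+L)$.

**Lemma 2.** *There is a constant $D$ such that, with $L=D\ell$, for all $x$ and $\ell\geq0$,*
$$
e_0\le-E\chi_L(w_-),\qquad e_1\le Ew-E\chi_L(w_+).
$$

*Proof.* In mode 0, fix $O$ with $r=|O|\ge2$, and condition on the part of the initial sample outside $O$. The part inside $O$ is then a simple random sample of a known size $t$. Its sum has variance
$$
\frac{t(r-t)}{r(r-1)}\sum_{i\in O}(x_i-\bar x_O)^2,
$$
and $E[t(r-t)]=r(r-1)\gamma/(G-1)$. So (6) is at least $\gamma\mathcal D(x,O)$, which is trivially true for $r\le1$ as well.

The first two items both belong to $O$ with probability $\min(1,x_{(1)}^2/\ell,x_{(2)}^2/\ell)$. If $w<0$, then $(x_{(1)}-x_{(2)})^2$ is at least $4|w|$, and at least $\max(x_{(1)}^2,x_{(2)}^2)$. Therefore
$$
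e_0\le-E\min\bigl(2w_-,\,w_-^2/(2\ell)\bigr)\le-E\chi_{2\ell}(w_-).
$$

In mode 1, number the items so that $M=|x_1|\ge|x_2|\ge\cdots$, and put $w^*=|x_1x_2|$. We prove two bounds:
$$
e_1\le Ew-c\min\bigl(w^*,(w^*)^2/\ell\bigr), \tag{9}
$$
$$
e_1\le-2Ew_-+C\ell. \tag{10}
$$

For (9), choose a set $s$ of $g-1$ items that contains item 2 but not item 1. Both $s$ and $s\cup\{1\}$ occur as the initial sample with probability bounded below, and their sums differ by $x_1$. So (6) is at least a constant times $M^2$ if $2\in O$. This happens with probability $\min(1,x_2^2/\ell)$, and (9) follows from (5).

For (10), we may assume $M^2>\ell$, since otherwise $|w|\le\ell$ and $e_1\le Ew$ suffices. Let $x'$ arise from $x$ by replacing every value with $x_i^2\le\ell$ by $0$. Let $z$ be the largest absolute value so replaced, with $z=0$ if there is none. Then $x'$ always vanishes outside $O$.

For fixed $O$, the difference $\operatorname{var}Z_O-V$ is a quadratic form in the values with bounded coefficients. Passing from $x$ to $x'$ thus changes it by at most a constant times $Mz$. Apply Lemma 1 to $x'$. The pairs of unreplaced items contribute at least $2Ew_--2Mz$ to $\mathcal D(x',O)$. If $z>0$, an item of absolute value $z$ lies in $O$ with probability $z^2/\ell$. Together with item 1 it then contributes at least $M^2/G^2$ more. Hence
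$$
e_1\le-2Ew_-+C'Mz-\frac{M^2z^2}{G^2\ell},
$$
and maximizing over $Mz$ gives (10).

Put $C_1=\max(1,CG^2)$ and $D=\max(2,C_1,C_1/c)$. If $w^*<C_1\ell$, then (9) gives
$$
e_1\le Ew-(w^*)^2/L\le Ew-E\chi_L(w_+).
$$
Now let $w^*\ge C_1\ell$. Since $P(|w|=w^*)\ge2/G^2$ and $L\ge C_1\ell$,
$$
Ew-E\chi_L(w_+)+2Ew_-=Ew_-+E\frac{w_+L}{w_++L}\ge E\frac{|w|L}{|w|+L}\ge\frac{C_1\ell}{G^2}\ge C\ell ,
$$
and (10) finishes the proof. ∎

Mixing the two modes would by itself add a linear function of $w$ to the variance. The next lemma says that the follow-up allows us to replace it by a concave function lying below it.

**Lemma 3.** *Let $\theta\in[0,1]$ and $A\ge0$. Let $\Phi$ be concave with $\Phi(0)=0$, and suppose that for almost all $u$,*
$$
0\le\Phi'(u)\le1,\qquad A\,|\Phi'(u)-\theta|\le3|u|. \tag{11}
$$
*Put $\Lambda=A/12$. With probability $\theta$ use mode 1 with level $\theta\Lambda/D$. Otherwise use mode 0 with level $(1-\theta)\Lambda/D$. Then the report has mean $(g/G)\sum_ix_i$ and variance at most*
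$$
V(x)+\tfrac12\gamma\,E\Phi(2w).
$$
*The expected number of inspected items is at most $g+C\,E\min(1,x_{(1)}^2/A)$.*

*Proof.* The last claim follows from (8), because $\theta\min(1,a/\theta)\le\min(1,a)$, and likewise for $1-\theta$. Put $\Psi(u)=\frac12\Phi(2u)$. By Lemma 2 it remains to show
$$
\theta u-\Psi(u)\le\theta\chi_{\theta\Lambda}(u_+)+(1-\theta)\chi_{(1-\theta)\Lambda}(u_-).
$$
For $A=0$ this follows from $0\le\Psi'\le1$. For $A>0$ and $u\ge0$, the left side is at most $\int_0^u\min(\theta,t/(2\Lambda))\,dt$ by (11). The integral equals $u^2/(4\Lambda)$ if $u\le2\theta\Lambda$, and $\theta(u-\theta\Lambda)$ otherwise. In both cases it is at most $\theta u^2/(u+\theta\Lambda)$. The case $u<0$ is the same, with $1-\theta$ in place of $\theta$. ∎

**An urn in every stratum.** From now on constants depend only on $\delta$. Put $v_j=n_j(1-f)$, so that $v_j\le\min(n_j,N_j-n_j)$. If $n_j\ge8$ and $N_j-n_j\ge2$, take
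$$
G=3,\qquad g=2,\qquad b=\min(\lfloor n_j/2\rfloor,\,N_j-n_j).
$$
Otherwise take $G=N_j$, $g=n_j$ and $b=1$; then $G\le7/\delta$. In both cases
$$
0\le n_j-gb\le N_j-Gb,\qquad v_j\le b^2\gamma,\qquad v_j\le7b,\qquad\gamma\ge\tfrac23. \tag{12}
$$

Independently for each stratum, arrange its units in random order. The first $Gb$ units, taken $b$ at a time, form $G$ *blocks*, which will be the items of the urn. The next $n_j-gb$ units form the *outside sample*. Together with the first $g$ blocks, the outside sample is a simple random sample of size $n_j$. Its sum has mean $n_j\mu_j$ and variance $v_jS_j^2$.

Write the means of the first two blocks as $a_j+d_j$ and $a_j-d_j$. Then
$$
Ed_j^2=\frac{S_j^2}{2b},\qquad E\bigl[(a_j-\mu)^2-d_j^2\bigr]=(\mu_j-\mu)^2-\frac{S_j^2}{N_j}. \tag{13}
$$

Attach an independent uniform variable $\omega_j$ to each stratum, and put $\xi_j=1\{\omega_j>\frac12\}$. In mode 1, generate $\nu$ as an increasing function of $\omega_j$. We have $P(\nu=1)\le\frac13$, so the first two blocks are inspected whenever $\xi_j=1$.

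Call $(v_j,\xi_j,a_j,d_j)$ the *record* of the stratum. The records do not depend on any decision of the strategy. Later steps use $a_j$ and $d_j$ only if $\xi_j=1$, in which case they are known.

**The strategy.** Visit the strata in an independent, uniformly random order. A subscript $t$ or $i$ refers to the stratum visited at that time. Let $\eta>0$ be a parameter, and put $\eta_t=\eta\sqrt{m/t}$. Define
$$
\Omega_t=\sum_{i\le t}\xi_iv_i,\qquad c_t=\frac{1}{\Omega_t}\sum_{i\le t}\xi_iv_ia_i,\qquad\rho_t=\frac{v_t}{\Omega_{t-1}+v_t},
$$
with $c_t=0$ if $\Omega_t=0$, and
$$
w_t=v_t(1-\rho_t)\bigl[(a_t-c_{t-1})^2-d_t^2\bigr],\qquad H_t=\xi_tv_td_t^2,
$$
$$
X_t=\sum_{i\le t}2\xi_iw_i,\qquad Y_t=\sum_{i\le t}\eta_iH_i .
$$
Here $c_t$ is a running estimate of $\mu$, the sum $X_t$ is the accumulated evidence in favour of stratifying, and $Y_t$ is the scale on which this evidence is judged. Put
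$$
F(X,Y)=\begin{cases}\int_0^1\min(X,\,sY)\,ds&\text{if }\alpha\le\beta,\\[4pt]\int_0^1\min(X+sY,\,0)\,ds&\text{if }\alpha>\beta.\end{cases}
$$
This function is concave in $X$ and nondecreasing in $Y\ge0$, and $F(0,0)=0$. At time $t$, with $(X,Y)=(X_{t-1},Y_{t-1})$, let
$$
\Phi_t(u)=F(X+u,Y)-F(X,Y),\qquad\theta_t=\Phi_t'(0+),\qquad A_t=|X|+Y.
$$

These satisfy (11). Indeed, $\partial F/\partial X$ falls linearly from 1 to 0 on $[0,Y]$ or on $[-Y,0]$, and is constant on either side. If $Y>0$ and $|X|\le2Y$, then $|\Phi_t'(u)-\theta_t|\le|u|/Y\le3|u|/A_t$. If $|X|>2Y$, then $\Phi_t'(u)=\theta_t$ for $|u|<A_t/3$. If $A_t=0$, the second condition in (11) is empty.

At time $t$, inspect the outside sample. Give each block the value
$$
x=\lambda\,(\text{block mean}-c_{t-1}),\qquad\lambda=\sqrt{v_t(1-\rho_t)},
$$
so that $x_{(1)}x_{(2)}=w_t$. Put $p=\lambda^2/(b^2\gamma)$, which is at most 1 by (12).

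* With probability $1-p$, inspect the first $g$ blocks, and let $T_t$ be the sum of the $n_t$ values seen.
* With probability $p$, apply the rule of Lemma 3 to the blocks, with $\Phi_t,\theta_t,A_t$. If it reports $\hat Z$, let $T_t$ be the sum of the outside sample plus $gbc_{t-1}+b\hat Z/\lambda$.

Finally, report $\hat\mu=n^{-1}\sum_tT_t$.

**Its variance.** By the past at time $t$ we mean the order of the strata and all random variables attached to the strata visited earlier. Given the past, the outside sample and the unordered set of blocks, both alternatives for $T_t$ have the same mean. Thus $E(T_t\mid\text{past})=n_t\mu_t$, and $\hat\mu$ is unbiased.

We have $p\gamma b^2/\lambda^2=1$, unless $\lambda=0$, in which case $p=w_t=0$. Given the past, the fair coin $\xi_t$ is independent of $w_t$. So Lemma 3 gives
$$
\operatorname{var}(T_t\mid\text{past})\le v_tS_t^2+E\bigl(\Phi_t(2\xi_tw_t)\mid\text{past}\bigr). \tag{14}
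$$
The errors $T_t-n_t\mu_t$ are martingale differences, $\sum_jv_jS_j^2=n^2V_{\rm str}$, and
$$
\Phi_t(2\xi_tw_t)\le F(X_t,Y_t)-F(X_{t-1},Y_{t-1}).
$$
Summation therefore yields
$$
n^2\operatorname{var}\hat\mu\le n^2V_{\rm str}+EF(X_m,Y_m). \tag{15}
$$

Put $W=\sum_jS_j^2$ and $V_*=\min(V_{\rm sim},V_{\rm str})$. By (1) and (2),
$$
KW\le\sum_jN_jS_j^2\le Cn^2V_*,\qquad n^2(V_{\rm str}-V_*)\le f(1-f)W. \tag{16}
$$
By (12) and (13), the variable $H$ of stratum $j$ has mean at most $CS_j^2$. As $\sum_t\eta_t\le2\eta m$,
$$
EY_m\le C\eta W\le Cn^2V_*\,\eta/K. \tag{17}
$$

Let $Q_t=\min_c\sum_{i\le t}\xi_iv_i(a_i-c)^2$; the minimum is attained at $c_t$. The usual updating formula for a weighted sum of squares reads
$$
Q_t-Q_{t-1}=\xi_tv_t(1-\rho_t)(a_t-c_{t-1})^2.
$$
It follows that
$$
X_t=2Q_t-2\sum_{i\le t}(1-\rho_i)H_i. \tag{18}
$$
Bound $Q_m$ by taking $c=\mu$. Then (13) and (1) give
$$
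EX_m\le\sum_jv_j\Bigl((\mu_j-\mu)^2-\frac{S_j^2}{N_j}\Bigr)+2\sum_tE\rho_tH_t\le n^2(V_{\rm sim}-V_{\rm str})+2\sum_tE\rho_tH_t .
$$

Given that stratum $j$ is visited at time $t$, the variables $\rho_t$ and $H_t$ are independent, and
$$
\rho_t\le\frac{N_j}{K(1+\xi_1+\dots+\xi_{t-1})}.
$$
The right side has mean at most $2N_j/(Kt)$. With (16) we obtain
$$
EX_m\le n^2(V_{\rm sim}-V_{\rm str})+Cn^2V_*\frac{\log m}{mK}. \tag{19}
$$

If $\alpha\le\beta$, then $F(X,Y)\le\min(X,Y)$. Otherwise $F(X,Y)\le\min(X+Y,0)$. By (15), (17) and (19), the strategy achieves, respectively,
$$
\Bigl(\frac{C\log m}{mK},\ \frac{C\eta}{K}\Bigr)\qquad\text{or}\qquad\Bigl(\frac{C\eta}{K}+\frac{C\log m}{mK},\ 0\Bigr). \tag{20}
$$

**Its size.** By (12), $pb\le C$. By Lemma 3, the expected number of units inspected at time $t$ exceeds $n_t$ by at most $C\,E\min(1,x_{(1)}^2/A_t)$.

Put $P_t=Q_t+\sum_{i\le t}H_i$. The updating formula gives $\xi_tx_{(1)}^2\le2(P_t-P_{t-1})$. By (18),
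$$
P_{t-1}\le\tfrac12X_{t-1}+2\sum_{i<t}H_i\le(1+2/\eta_t)A_t .
$$
The coin $\xi_t$ is independent of $(x_{(1)},A_t)$, and $\min(1,a/a')\le2a/(a+a')$. So the expected excess at time $t$ is at most
$$
C\Bigl(1+\frac{1}{\eta_t}\Bigr)\,E\,\frac{P_t-P_{t-1}}{P_t}.
$$

Now $P_t$ is a symmetric function of the first $t$ records. If $\xi_iv_i\le\Omega_t/2$, deleting record $i$ lowers $P_t$ by
$$
H_i+\frac{\xi_iv_i(a_i-c_t)^2}{1-\xi_iv_i/\Omega_t}\le H_i+2\xi_iv_i(a_i-c_t)^2 .
$$
At most one record has a larger weight, and deleting it lowers $P_t$ by at most $P_t$. So the $t$ possible decreases add up to at most $3P_t$. The random order makes the records exchangeable, whence $E[(P_t-P_{t-1})/P_t]\le3/t$. Summing over $t$, we find that for every $y$ the total expected excess is at most
$$
\mathcal E=C(\log m+1/\eta). \tag{21}
$$

**Removing the excess.** Suppose $\mathcal E\le m$. With probability $\mathcal E/m$, replace the whole procedure by ordinary stratified sampling with sample sizes $n_j-1$ and its usual unbiased estimator. The mixture is unbiased and has size $n$. By (16), the replacement has variance at most
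$$
V_{\rm str}+2W/n^2\le(1+C/K)V_*.
$$
So mixing adds at most $C\mathcal E/(mK)$ to both coordinates in (20).

Consequently there is a constant $C_2$ with the following property. Put $\zeta=C_2(\log m+1/\eta)/m$. If
$$
\zeta\le1,\qquad K\min(\alpha,\beta)\ge\zeta,\qquad K\max(\alpha,\beta)\ge C_2\eta+\zeta,
$$
then an unbiased strategy of size $n$ achieves $(\alpha,\beta)$.

We may assume $K\alpha<2$, for otherwise ordinary stratified sampling will do, by (2). Choose $\eta=K\max(\alpha,\beta)/(2C_2)$. If the constant in the theorem is large enough, its two hypotheses give $\zeta\le\frac12K\min(\alpha,\beta)$. All three requirements follow. ∎

### Proof of Theorem 3

(a) Use the normal prior from the proof of Theorem 1 with $\tau=0$. Then $J$ is the sample size, and (4) holds with $\psi=(n+d)/N$. Put $\bar S^2=m^{-1}\sum_jS_j^2$. Since $1/(n+d)\ge1/n-d/n^2$, we obtain
$$
1-\frac{d}{n(1-f)}\le\bigl(1+\max(\alpha,\beta)\bigr)\,E\min(S^2,\bar S^2).
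$$

By (1), $(N-1)S^2=(N-m)\bar S^2+R$, where $R$ is chi-squared with $k=m-1$ degrees of freedom and independent of $\bar S^2$. As $E\bar S^2=1$, Jensen's inequality gives
$$
E\min(S^2,\bar S^2)=1-\frac{E(k\bar S^2-R)_+}{N-1}\le1-\frac{E|R-k|}{2(N-1)}.
$$
The second central moment of $R$ is $2k$, and the fourth is $12k^2+48k\le60k^2$. By Hölder's inequality,
$$
E|R-k|\ge\frac{(2k)^{3/2}}{(60k^2)^{1/2}}\ge\frac{\sqrt k}{3}.
$$
This proves (a).

(b) Let the $y_i$ be independent with a common finitely supported law, with mean $\mu_0$ and variance $\sigma^2>0$. Let $Z$ be the sum of $y_i-\mu_0$ over the inspected units. By Wald's identity, $EZ^2\le n\sigma^2$. The posterior mean of $\mu-\mu_0$ is $Z/N$, so unbiasedness gives
$$
E[(\hat\mu-\mu_0)Z]=N\,E[(\hat\mu-\mu_0)(\mu-\mu_0)]=\sigma^2.
$$
By Cauchy–Schwarz, $E(\hat\mu-\mu_0)^2\ge\sigma^2/n$. Hence $E(\hat\mu-\mu)^2\ge\sigma^2/n-\sigma^2/N$.

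Up to the common factor $(1-f)/(nN)$, the variances $V_{\rm sim}$ and $V_{\rm str}$ are
$$
U_1=\sum_iy_i^2-\frac{1}{N-1}\sum_{i\ne l}y_iy_l,\qquad U_2=\sum_iy_i^2-\frac{1}{K-1}\sum_{\substack{i\ne l\\ \text{same stratum}}}y_iy_l .
$$
Both have mean $N\sigma^2$, and both are at most $2\sum_iy_i^2$. We have shown that $N\sigma^2\le E\min\{(1+\alpha)U_1,(1+\beta)U_2\}$. Since $\min(a,a')=a-(a-a')_+$, it follows that
$$
\alpha N\sigma^2\ge E(U_1-U_2-\beta U_2)_+,\qquad\beta N\sigma^2\ge E(U_2-U_1-\alpha U_1)_+ . \tag{22}
$$

Put
$$
r=\min\Bigl(\sqrt m,\ \frac{1}{4K\max(\alpha,\beta)}\Bigr)\ge4,\qquad s=\frac r8 .
$$
Let each $y_i$ be nonzero with probability $s/N$. A nonzero value equals $1$ if $\alpha\le\beta$, and is a fair random sign otherwise. Then $N\sigma^2\le s$.

Consider the event that one stratum has exactly two nonzero values, no other stratum has more than one, and there are at most $r$ in all. A given stratum has exactly two with probability at least $(s^2/4m^2)(1-s/m)$, and $s/m\le1/32$. Some other stratum has two or more with probability at most $s^2/(2m)\le1/128$. By Markov's inequality, the other strata together have more than $r-2$ with probability at most $1/4$. So the event has probability at least $s^2/(6m)$.

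On this event, let $\epsilon=\pm1$ be the product of the two values that share a stratum. We have $|\sum_{i\ne l}y_iy_l|\le r^2\le m$ and $m/(N-1)\le1/(K-1)$. Therefore
$$
\epsilon\,(U_1-U_2)\ge\frac{1}{K-1},\qquad\max(\alpha,\beta)\max(U_1,U_2)\le\frac{1}{2K}.
$$
If $\alpha\le\beta$, then $\epsilon=1$, and we use the first inequality in (22). Otherwise $\epsilon=-1$ with conditional probability $\frac12$, and we use the second. In both cases
$$
\min(\alpha,\beta)\ge\frac1s\cdot\frac{s^2}{12m}\cdot\frac{1}{2K}=\frac{r}{192\,mK}.
$$
If $r=\sqrt m$, square this inequality. Otherwise multiply it by $\max(\alpha,\beta)=1/(4Kr)$. Either way $\alpha\beta\ge1/(192^2mK^2)$. ∎

### Proof of the Corollary

The lower bounds follow from Theorem 3(a). Theorem 2 provides an unbiased strategy of size $n$ that achieves $(\varepsilon,\varepsilon)$ with $\varepsilon=C/(K\sqrt m)$. This proves (a).

For (b), ordinary stratified sampling with sample sizes $n_j+1$ has variance at most $V_{\rm str}-\frac23W/n^2$. By (16) and $f(1-f)\le\frac14$, this is at most
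$$
V_*-f(1-f)W/n^2=V_*-V_{\rm str}/K\le(1-1/K)V_*.
$$
Use this design with probability $\min(1,K\varepsilon)$, and the strategy from (a) otherwise. The mixture has variance at most $V_*$, and its size is $n+mK\varepsilon=n+C\sqrt m$. ∎

### Proof of Theorem 4

Constants now depend on $\bar K$; note that $1/\bar K\le f\le1-1/\bar K$. Use the strategy from the proof of Theorem 2 without the final mixing. Take the first form of $F$, $\eta=m^{-1/2}$, and $(G,g,b)=(N_j,n_j,1)$ in every stratum. The only change in (12) is that 7 becomes $\bar K$.

Let the *credit* $R_t$ be $n_1+\dots+n_t$ minus the number of units inspected up to time $t$. If $R_{t-1}\ge\bar K$, step $t$ is carried out as before. Otherwise it is a *saving step*: inspect the first $n_t-1+\xi_t$ units of the stratum, and let $T_t$ be $n_t$ times their mean.

The credit never becomes negative, so at most $n$ units are inspected. The estimate remains unbiased. The records are still available when $\xi_t=1$, so $X_t$ and $Y_t$ are unchanged.

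At a saving step, the conditional variance of $T_t$ is at most $(v_t+1)S_t^2$. Moreover,
$$
\Phi_t(2\xi_tw_t)\ge-2\xi_t(w_t)_-\ge-2H_t.
$$
So (14) holds there with an additional term $CS_t^2$. The bound (15) thus increases by at most $C\sum_j\pi_jS_j^2$, where $\pi_j$ is the probability that stratum $j$ receives a saving step. By (16) and (20), it suffices to prove $\pi_j\le C/\sqrt m$.

Run the procedure on the other $m-1$ strata only, with the same $\eta_t$. Let $R_t'$ be the credit and $M$ the number of saving steps in this shortened run. The full run coincides with it until stratum $j$ is reached. The position of $j$ is uniform and independent of the shortened run, so
$$
\pi_j=\frac1m\sum_{t=1}^mP(R'_{t-1}<\bar K)\le\frac{1+EM}{m}.
$$

A saving step raises the credit by $\frac12$ on average. The derivation of (21) applies to the shortened run as well, so the other steps together lower it by at most $C\sqrt m$ on average. Hence
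$$
\tfrac12EM\le ER'_{m-1}+C\sqrt m.
$$

An ordinary step changes the credit by at most $\bar K$, with nonpositive conditional mean. A saving step starts below $\bar K$ and adds 0 or 1. In either case the conditional mean increase of $(R_t')^2$ is at most $\bar K^2$. Thus $ER'_{m-1}\le\bar K\sqrt m$, and $\pi_j\le C/\sqrt m$. ∎
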